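\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Ranking Consumer Data\\ When the Market Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Tekdir2026} finds the outcomes of price discrimination when only the set of values is known, letting the segmentation vary with the market. A regulator must use one disclosure rule everywhere. I ask when one rule is at least as good as another in all markets, given that the seller knows the market and prices optimally. With finitely many values, and welfare equal to consumer surplus plus $\beta$ times profit for some $0<\beta<1$, this happens only if the rules are Blackwell equivalent. Otherwise each is strictly better on an open set of markets. The reason is a conservation law for the effects of information across markets. Among rules with finitely many signals, I characterize those that are dominated for consumer surplus; all of them sometimes reveal a value exactly. With an interval of values, no two inequivalent rules with finitely many signals and right-continuous signal probabilities are ranked, for any $\beta\in[0,1]$. The result for $0<\beta<1$ extends to posted prices for several products, with finitely many ranked types and generic values.
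\end{abstract}

\section{Introduction}

A privacy regulation or a platform's data policy says what a seller may learn about a consumer. It is written once and applied to many markets, whose demand curves the sellers know and the rule's author does not. Before taking a view on which markets are likely, that author would like to discard the rules that are bad whatever the market is.

\citet{BBM2015}, henceforth BBM, show that the surplus pairs available in a known market form a triangle. \citet{Tekdir2026}, motivated by a regulator who sets one policy for many markets, computes the union of these triangles. In that union each market comes with its own segmentation. This paper holds the disclosure rule fixed while the market varies. When is one rule at least as good as another in every market?

For the seller there are many such comparisons, since more information never lowers profit. One might expect a regulator to have some as well, if only because a badly designed rule should admit a repair. It does not. Let there be finitely many values, and let welfare be consumer surplus plus $\beta$ times profit with $0<\beta<1$. Then of any two rules that convey different information, each is strictly better than the other on an open set of markets (Theorem~\ref{thm:main}). The rules may have any number of signals, and neither has to refine the other. The conclusion is also stable: the average gain from a change of rule is bounded by a constant times a power of its largest loss, uniformly over rules (Proposition~\ref{prop:stable}).

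The case of two values shows the mechanism. Let $z$ be the share of high-value consumers and $G(z)$ the welfare gain from replacing one rule by another. Whatever the two rules and the two values are,
\begin{equation}\label{eq:intro}
\int_0^1\frac{G(z)}{z^{1+\beta}(1-z)^{2-\beta}}\,dz=0 .
\end{equation}
Information moves welfare from some markets to others and leaves this weighted total unchanged. The identity holds because a signal multiplies the share of each value by a likelihood, and power weights are only rescaled by such a multiplication (Lemma~\ref{lem:law}).

Two-value markets cannot settle the general case, because two different rules can coincide in every market that omits a value (Example~\ref{ex:parity}). I therefore isolate the part of welfare that is due to the joint presence of a set of values. The main step shows that every such set has its own weights under which this part averages to zero for all rules (Lemma~\ref{lem:sign}).

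The range of $\beta$ is exact. Full disclosure is best in every market if $\beta\ge1$ and worst if $\beta\le0$. At the endpoints, which are consumer surplus and total surplus, a ranking of rules with finitely many signals requires that some value be revealed exactly (Theorem~\ref{thm:end}). For consumers the test is simple. Such a rule is dominated by another if and only if one of its signals reveals a value and a second signal excludes all lower values. With an interval of values and finitely many signals with right-continuous probabilities, exact revelation is impossible, and no ranking remains for any $\beta\in[0,1]$ (Proposition~\ref{prop:continuum}). Finally, Theorem~\ref{thm:main} holds for a seller who posts prices for several products, if types are ranked and values are generic (Proposition~\ref{prop:multi}).

\subsection{Related Literature}

The model is BBM's, and the unknown market comes from \citet{Tekdir2026}. The closest results are those of \citet{FHS2025}. In a model where each consumer type has a demand curve with concave revenue, they characterize when every refinement of the seller's information raises weighted surplus, and when every refinement lowers it. They also show, in line with BBM, that neither is the case near unit demands. Thus \emph{some} refinement helps and \emph{some} refinement hurts. For unit demands and $0<\beta<1$, Theorem~\ref{thm:main} shows that \emph{every} change of information, refinement or not, does both, depending on the market. \citet{Kuwahara2026} gives conditions under which public information always helps a monopolist's consumers, and \citet{HS2023} construct Pareto-improving segmentations of a known multiproduct market. \citet{CDHW2020} study an intermediary with limited information about buyers, and \citet{ABMT2025} one who does not know the seller's cost. Those two papers look for an approximately optimal segmentation, while the object here is the dominance order on all rules.

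Several ingredients are classical. The welfare criterion is that of \citet{BM1982}. I represent rules by the standard measures of \citet{Blackwell1951}. The function $H$ below is the Hellinger transform, which is known to determine an experiment \citep{Torgersen1991}; \citet{MPST2021} use the closely related R\'enyi divergences to compare experiments in large samples. The integrals $I_\alpha$ are Mellin transforms, and the decomposition by sets of values is M\"obius inversion. Ruling out dominance by a weighted average is the usual argument for the admissibility of Bayes procedures \citep{Wald1950}. The contribution is to find weights that work for all rules at once.

\section{Model}\label{sec:model}

As in BBM, consumers have unit demand, the monopolist produces at no cost, and the possible values are $0<v_1<\dots<v_K$, with $K\ge2$. The simplex of markets is $X$, its vertices are $e_1,\dots,e_K$, and $X_T$ is the set of markets whose support is exactly $T\subseteq\{1,\dots,K\}$. It is convenient to allow populations $x\in\mathbb R^K_+$ of any size. Products of vectors are taken coordinate by coordinate, $x_T$ is $x$ with the coordinates outside $T$ set to zero, and \emph{homogeneous} means positively homogeneous of degree one.

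Efficient surplus is $w^*(x)=\sum_jv_jx_j$ and uniform-price profit is $\pi^*(x)=\max_kv_k\sum_{j\ge k}x_j$. Let $u(x)$ be consumer surplus at the lowest optimal price, and let $d(x)=w^*(x)-\pi^*(x)-u(x)$ be the deadweight loss. All four functions are homogeneous.

A \emph{rule} is a finite measure $\mu$ on $X$ with $\int\ell_j\,d\mu(\ell)=1$ for every $j$. A consumer with value $v_j$ generates the \emph{signal} $\ell$ with probability $\ell_j\,\mu(d\ell)$. Any experiment about values takes this form once its signals are labeled by their normalized likelihood vectors. Two experiments give the same $\mu$ exactly when they are Blackwell equivalent, that is, when they induce the same segmentation of every market. A rule is \emph{finite} if it has finite support, and it \emph{reveals} $v_j$ if $\mu(\{e_j\})>0$.

The seller knows the market $x$ and the rule. After signal $\ell$ it faces a population proportional to $\ell x$ and prices optimally. For a homogeneous function $h$ and a finite signed measure $\nu$ on $X$, write
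\[
h_\nu(x)=\int h(\ell x)\,d\nu(\ell).
\]
Welfare under the rule $\mu$ is
\begin{equation}\label{eq:V}
V_\mu(x)=u_\mu(x)+\beta\pi^*_\mu(x)=\beta w^*(x)+f_\mu(x),\qquad f=(1-\beta)u-\beta d .
\end{equation}
The rule $\mu$ \emph{dominates} $\mu'$ if $\mu\ne\mu'$ and $V_\mu\ge V_{\mu'}$ in Lebesgue-almost every market. From now on $h$ stands for $u$, $d$ or $f$. Each of them vanishes at the vertices.

Tie-breaking plays no role. Call $x$ \emph{tie-free} for $\nu$ if, for $|\nu|$-almost every $\ell$, the population $\ell x$ is zero or has a unique optimal price. For given $\ell$, ties occur on finitely many hyperplanes of each $X_T$, so by Fubini's theorem almost every market in $X_T$ is tie-free. By dominated convergence, $h_\nu$ is continuous, as a function on $\mathbb R^K_+$, at tie-free points. Hence a lower bound on $h_\nu$ that holds almost everywhere on $X$ holds at every tie-free market, and so almost everywhere on every $X_T$. I write $h_\nu\ge0$ in this sense.

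The \emph{projection} $\nu_T$ is the signed measure on the markets supported in $T$ defined by $\int g\,d\nu_T=\int g(\ell_T)\,d\nu$ for all measurable homogeneous $g$ that are bounded on $X$. The projection of a rule is the same rule applied to the values in $T$. We have $h_{\nu_T}(x)=h_\nu(x_T)$, so $h_\nu\ge0$ implies $h_{\nu_T}\ge0$. Call $\nu$ \emph{trivial} if it is concentrated on the vertices. Then $h_\nu=0$. If the difference of two rules is trivial, it is zero, because each $\ell_j$ integrates to zero.

I use two properties of the seller's problem. An \emph{offer} $o$ is here a price $v_k$. Let $r_j(o)$ be the profit it earns from a consumer with value $v_j$, and let $\phi_j(o)$ be that consumer's contribution to $h$.
\begin{itemize}
\item[(P1)] There are finitely many offers, and $h(x)=\phi(o)\cdot x$ for an offer $o$ that maximizes $r(o)\cdot x$. If $r_j(o)=r_j(o')$, then $\phi_j(o)=\phi_j(o')$.
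\item[(P2)] There is $L\ge1$ such that, for each $j$, $h$ agrees with a linear function on the populations supported in $\{1,\dots,j\}$ with $x_j>L\max_{i<j}x_i$.
\end{itemize}
The first holds because two different prices earn the same from a consumer only if she rejects both. For the second, fix $L$ so large that $v_j$ is the only optimal price whenever $x_j>L\max_{i\ne j}x_i$.

\section{Main Results}\label{sec:main}

\subsection{A Conservation Law}

Fix a set $T$ of $n\ge2$ values. For $\alpha\in X_T$ write $x^\alpha=\prod_{j\in T}x_j^{\alpha_j}$. The weighted total of a homogeneous function $g$ is
\begin{equation}\label{eq:I}
I_\alpha(g)=\int_{X_T}g(x)\prod_{j\in T}x_j^{-1-\alpha_j}\,dx=\int g(x)\,x^{-\alpha}\prod_{j\in T\setminus i}\frac{dx_j}{x_j}.
\end{equation}
In the first integral $dx$ is Lebesgue measure in any $n-1$ coordinates, and the density is at least one. In the second, any one coordinate $x_i$ is fixed at $1$ and the others run over $(0,\infty)$. The two agree by the change of variables $x\mapsto x/x_i$. Since $g(x)x^{-\alpha}$ is constant along rays and $dx_j/x_j$ is invariant under scaling,
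\begin{equation}\label{eq:scale}
I_\alpha\big(g(\ell\,\cdot)\big)=\ell^\alpha I_\alpha(g)\qquad\text{for every }\ell\in(0,\infty)^T .
\end{equation}

The weights have infinite mass near the boundary, and for $n\ge3$ the function $h$ itself is not integrable. I work instead with its \emph{interaction}
\[
\Delta_Th(x)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}h(x_A),
\]
which vanishes whenever $x_j=0$ for some $j\in T$. The interaction need not be small near the boundary, because a few consumers can tip the price for many. The first lemma shows that it is small on average. Let $\underline x=\min_{j\in T}x_j$.

\begin{lemma}\label{lem:bound}
Let $E$ and $E^+$ be measurable cones in $(0,\infty)^T$ such that $x\in E^+$ whenever $zx\in E$ for some $z\in[1,2]^T$. Then
\[
I_\alpha\big(\one_E|\Delta_Th|\big)\le C\,I_\alpha\big(\one_{E^+}\,\underline x\big),
\]
where $C$ does not depend on $\alpha$ or on the cones.
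\end{lemma}

\begin{proof}
Fix $x$, let $x_j=\underline x$, and draw $z$ uniformly from $[1,2]^T$. I claim that $\mathbb E|\Delta_Th(zx)|\le C\underline x$. The interaction is a signed sum of the differences $h(zx_{A\cup j})-h(zx_A)$ over $A\subseteq T\setminus j$, so it suffices to bound one of them.

Consider the event that the offers chosen at $zx_{A\cup j}$ and $zx_A$ are $o$ and $o'$. Put $\xi=r(o)-r(o')$ and $B=\{i\in A:\xi_i\ne0\}$. Optimality of both offers gives $-\xi_jz_jx_j\le\sum_{i\in B}\xi_iz_ix_i\le0$. By (P1) the difference equals
\[
\phi_j(o)z_jx_j+\sum_{i\in B}\big(\phi_i(o)-\phi_i(o')\big)z_ix_i .
\]
If $B$ is empty, its absolute value is at most $C\underline x$. Otherwise let $i$ maximize $x_i$ over $B$. The absolute value is at most $Cx_i$. Given the other coordinates of $z$, the optimality inequalities confine $z_i$ to an interval of length at most $C\underline x/x_i$. In both cases the event contributes at most $C\underline x$ to the expectation. Summing over the finitely many pairs $(o,o')$ proves the claim.

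By \eqref{eq:scale} and $z^\alpha\ge1$, we have $I_\alpha(\one_E|\Delta_Th|)\le I_\alpha(\one_{E^+}|\Delta_Th(z\,\cdot)|)$ for every $z$. Now take expectations.
\end{proof}

The right-hand side is easy to compute. Split $(0,\infty)^T$ into $n!$ \emph{chambers} according to the order $x_{\sigma_1}\ge\dots\ge x_{\sigma_n}$ of the coordinates, and use the \emph{gaps} $y_k=\ln(x_{\sigma_k}/x_{\sigma_{k+1}})$ as variables. Fixing $x_{\sigma_n}=1$ in \eqref{eq:I} shows that the chamber contributes
\begin{equation}\label{eq:chamber}
\int_{[0,\infty)^{n-1}}\one_{E^+}\prod_{k=1}^{n-1}e^{-\lambda_ky_k}\,dy,\qquad\lambda_k=\alpha_{\sigma_1}+\dots+\alpha_{\sigma_k},
\end{equation}
to $I_\alpha(\one_{E^+}\underline x)$. This is finite, so
\[
M^h_T(\alpha)=I_\alpha(\Delta_Th)
\]
is an absolutely convergent integral for every $\alpha\in X_T$. It is continuous in $\alpha$ by dominated convergence, since $x^{-\alpha}\le\sum_qx^{-\alpha^q}$ when $\alpha$ lies in the convex hull of finitely many points $\alpha^q$.

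\begin{lemma}\label{lem:law}
For a finite signed measure $\nu$ and $\alpha\in X_T$, let $H_\nu(\alpha)=\int\ell^\alpha\,d\nu$. Then
\[
I_\alpha(\Delta_Th_\nu)=H_\nu(\alpha)\,M^h_T(\alpha)\qquad\text{and}\qquad I_\alpha(|\Delta_Th_\nu|)\le H_{|\nu|}(\alpha)\,I_\alpha(|\Delta_Th|).
\]
Every rule $\mu$ has $0\le H_\mu(\alpha)\le1$.
\end{lemma}

\begin{proof}
We have $\Delta_Th_\nu(x)=\int\Delta_Th(\ell x)\,d\nu$. If $\ell_j=0$ for some $j\in T$, both $\Delta_Th(\ell x)$ and $\ell^\alpha$ vanish. For the other signals apply \eqref{eq:scale}, with Tonelli's theorem for the inequality and Fubini's for the equality. The last claim follows from $\ell^\alpha\le\sum_j\alpha_j\ell_j$.
\end{proof}

A rule thus enters the weighted total only through the factor $H_\mu(\alpha)$, which is the same for consumer surplus and deadweight loss. If the two offset each other without information, they offset each other under every rule.

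\subsection{Weights That Make the Total Zero}

\begin{lemma}\label{lem:sign}
Let $|T|\ge2$. Neither $M^u_T$ nor $M^d_T$ is identically zero. If $0<\beta<1$, then $M^f_T$ takes both signs, and so $M^f_T(\alpha)=0$ for some $\alpha\in X_T$.
\end{lemma}

\begin{proof}
\emph{Step 1: two values.} Let $T=\{i,j\}$ with $i<j$, and let $\alpha_j=a$. Here $\Delta_Th=h$. In the population $e_i+te_j$ the low price is optimal when $t\le\rho=v_i/(v_j-v_i)$. Then $u=(v_j-v_i)t$ and $d=0$. For larger $t$, $u=0$ and $d=v_i$. Integrating against $t^{-1-a}\,dt$,
\begin{equation}\label{eq:two}
M^u_T=\frac{v_i\rho^{-a}}{1-a},\qquad M^d_T=\frac{v_i\rho^{-a}}{a},\qquad M^f_T=v_i\rho^{-a}\,\frac{a-\beta}{a(1-a)} .
\end{equation}

\emph{Step 2: adding a value.} Let $|T|\ge3$, $j=\max T$ and $S=T\setminus j$. Fix $\alpha\in X_S$ and put $\alpha^\eps=(1-\eps)\alpha+\eps e_j$. I show that
\begin{equation}\label{eq:pole}
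\lim_{\eps\downarrow0}\ \eps\,M^h_T(\alpha^\eps)=-M^h_S(\alpha).
\end{equation}
The lemma follows from this and \eqref{eq:two} by induction, since $M_T^f$ is continuous and $X_T$ is connected.

Let $\bar x=\max_{i\in S}x_i$. By definition,
\[
\Delta_Th(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}h(x_{A\cup j})-\Delta_Sh(x).
\]
On the cone $x_j>L\bar x$, (P2) gives $h(x_{A\cup j})=c_jx_j+\sum_{i\in A}c_ix_i$ with fixed coefficients. The alternating sum then vanishes, because $|S|\ge2$. Integrating $x_j^{-1-\eps}$ over $(L\bar x,\infty)$ shows that this cone contributes
\[
-I_\alpha\Big(\Delta_Sh\cdot\Big(\frac{x^\alpha}{L\bar x}\Big)^{\eps}\Big)
\]
to $\eps M^h_T(\alpha^\eps)$. Since $0<x^\alpha\le L\bar x$, the contribution tends to $-M^h_S(\alpha)$ by dominated convergence.

On the remaining cone, apply Lemma~\ref{lem:bound} with $E^+=\{x_j\le2L\bar x\}$, and take $\eps\le\frac12$. In a chamber with $\sigma_1\ne j$, every $\lambda_k$ in \eqref{eq:chamber} is at least $\frac12\min_{i\in S}\alpha_i$. In a chamber with $\sigma_1=j$ the same is true for $k\ge2$, and $y_1\le\ln2L$ on $E^+$. The contribution of this cone to $M^h_T(\alpha^\eps)$ is therefore bounded as $\eps\downarrow0$, which proves \eqref{eq:pole}.
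\end{proof}

With two values the zero is at $a=\beta$, and Lemma~\ref{lem:law} becomes \eqref{eq:intro}. The weights at which $M_T^h$ is not zero are useful too. They show that a rule can be recovered from its effects across markets.

\begin{lemma}\label{lem:ident}
Let $h$ be $u$, $d$, or $f$ with $0<\beta<1$. Let $|T|\ge2$, and suppose that $\nu_A$ is trivial for every $A\subsetneq T$. Then $\Delta_Th_\nu=h_\nu$ on $X_T$. If moreover $h_\nu=0$ almost everywhere on $X_T$, then $\nu_T$ is trivial.
\end{lemma}

\begin{proof}
The first claim holds because $h_\nu(x_A)=h_{\nu_A}(x)=0$ for $A\subsetneq T$. For the second, replace $\nu$ by $\nu_T$. Lemma~\ref{lem:law} gives $H_\nu M^h_T=0$ on $X_T$, so $H_\nu$ vanishes on a nonempty open set by Lemma~\ref{lem:sign}. For any $i\in T$,
\[
H_\nu(\alpha)=\int_{X_T}\exp\Big(\sum_{j\in T\setminus i}\alpha_j\ln\frac{\ell_j}{\ell_i}\Big)\,\ell_i\,d\nu
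\]
is an absolutely convergent Laplace transform in the variables $\ln(\ell_j/\ell_i)$. A signed measure whose Laplace transform vanishes on an open set is zero, so $\nu$ vanishes on $X_T$.

Now go down through the subsets $A\subsetneq T$ with $|A|\ge2$. If $\nu$ vanishes on $X_{A'}$ for all $A'\supsetneq A$, then $\nu$ agrees on $X_A$ with $\nu_A$, which vanishes there. Only the vertices remain.
\end{proof}

\subsection{No Rule Dominates Another}

\begin{theorem}\label{thm:main}
Let $0<\beta<1$. For any two rules $\mu\ne\mu'$, there is a nonempty open set of markets on which $V_\mu>V_{\mu'}$ and another on which $V_\mu<V_{\mu'}$.
\end{theorem}

\begin{proof}
Let $\nu=\mu-\mu'$, so that $V_\mu-V_{\mu'}=f_\nu$, and suppose that $f_\nu\ge0$. I show by induction on $|T|$ that every $\nu_T$ is trivial. This is automatic for $|T|=1$. For $|T|\ge2$, Lemma~\ref{lem:sign} provides $\alpha\in X_T$ with $M^f_T(\alpha)=0$. By Lemmas~\ref{lem:ident} and~\ref{lem:law},
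\[
I_\alpha(f_\nu)=I_\alpha(\Delta_Tf_\nu)=H_\nu(\alpha)M^f_T(\alpha)=0 .
\]
The integrand is nonnegative almost everywhere, so $f_\nu=0$ almost everywhere on $X_T$, and $\nu_T$ is trivial by Lemma~\ref{lem:ident}. Taking $T$ to contain all values gives $\mu=\mu'$, a contradiction.

Hence $f_\nu<0$ on a set of positive measure. That set contains a tie-free market, and $f_\nu<0$ in a neighborhood of it. Exchanging the rules gives the other open set.
\end{proof}

Full disclosure has $f_\mu=0$. By \eqref{eq:V} it is best in every market when $\beta\ge1$ and worst when $\beta\le0$, so the theorem holds for no other $\beta$.

\begin{example}\label{ex:parity}
Let one rule announce a set drawn uniformly from the odd-sized sets of values that contain the consumer's value. Let a second rule do the same with even-sized sets. Their welfare difference is $\pm2^{2-K}\Delta_Tf$, where $T$ contains all values, so they tie in every market that omits a value. With values $1,2,3$, the first rule reveals everything or nothing with equal probability, and the second names a value that the consumer does not have. The first loses by $(1-\beta)/20$ in the market $(0.7,0.2,0.1)$ and wins by $\beta/20$ in the market $(0.75,0.05,0.2)$.
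\end{example}

Theorem~\ref{thm:main} leaves open whether a reform could produce substantial gains in many markets at the cost of arbitrarily small losses in others. It cannot.

\begin{proposition}\label{prop:stable}
Let $0<\beta<1$. There are $C,\gamma>0$, depending only on $\beta$ and the values, such that for any two rules and any $\eps\in(0,1]$,
\[
V_\mu\ge V_{\mu'}-\eps\ \text{ almost everywhere}\quad\Longrightarrow\quad\int_X|V_\mu-V_{\mu'}|\,dx\le C\eps^\gamma .
\]
\end{proposition}

\begin{proof}
Let $G=f_{\mu-\mu'}$. It is bounded on $X$ uniformly in the rules, vanishes at the vertices, and is at least $-\eps$ almost everywhere on each $X_T$. I bound $\int_{X_T}|G|\,dx$ by induction on $n=|T|\ge2$. Suppose that the bound holds for smaller sets with exponent $\gamma'\le1$.

Choose $\alpha\in X_T$ with $M^f_T(\alpha)=0$, and let $\delta=\frac12\min_{j\in T}\alpha_j$. For $\eta\in(0,1]$ let $E$ be the cone on which $x_i\ge\eta x_j$ for all $i,j\in T$. Outside $E$ we have $\sum_{i\ne j}(\eta x_j/x_i)^\delta\ge1$. Both parts of Lemma~\ref{lem:law} then give
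\[
|I_\alpha(\one_E\Delta_TG)|=|I_\alpha(\one_{E^c}\Delta_TG)|\le\eta^\delta\sum_{i\ne j}I_{\alpha+\delta(e_i-e_j)}(|\Delta_TG|)\le C\eta^\delta .
\]
On $E\cap X_T$ the density in \eqref{eq:I} lies between $1$ and $(n/\eta)^{n+1}$. If $x$ is uniform on $X_T$, the normalization of $x_A$ is uniform on $X_A$. So each term $G(x_A)$ of $\Delta_TG$ with $A\ne T$ contributes at most $C\eta^{-n-1}\eps^{\gamma'}$ in absolute value. Finally $|G|\le G+2\eps$, and $X_T\setminus E$ has measure at most $C\eta$. Altogether,
\[
\int_{X_T}|G|\,dx\le C\eta^\delta+C\eta^{-n-1}\eps^{\gamma'}.
\]
Take $\eta=\eps^{\gamma'/(n+1+\delta)}$.
\end{proof}

\subsection{Where Dominance Is Possible}

At $\beta=0$ one kind of reform is always safe. Suppose that a rule sometimes reveals $v_s$, and that another of its signals excludes all values below $v_s$. Merging the two signals adds consumers at the bottom of a segment, which cannot raise its price. Among finite rules, a rule that does not allow this reform allows no safe reform at all.

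\begin{theorem}\label{thm:end}
Let $\mu'$ be a finite rule.
\begin{itemize}
\item[(a)] For consumer surplus $(\beta=0)$, $\mu'$ is dominated by a finite rule if and only if it reveals some value $v_s$ and has another signal $\ell\ne e_s$ with $\ell_i=0$ for all $i<s$.
\item[(b)] For total surplus $(\beta=1)$, if $\mu'$ reveals no value, then it dominates no finite rule.
\end{itemize}
\end{theorem}

By \eqref{eq:two}, the zero used in Theorem~\ref{thm:main} is no longer available. Two lemmas replace it. To treat both parts together, in this subsection let either $h=u$, or $h=d$ with the values renumbered in \emph{decreasing} order. In both cases there are constants $c_{ij},\rho_{ij}>0$ for $i<j$ with two properties. When the price is $v_i$,
\begin{equation}\label{eq:tri}
h(x)=\sum_{j>i}c_{ij}x_j .
\end{equation}
In a population supported in $\{i,j\}$, the price is $v_i$ if $x_j<\rho_{ij}x_i$ and $v_j$ if $x_j>\rho_{ij}x_i$. Both properties pass to any subset of the values.

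\begin{lemma}\label{lem:tools}
Let $\nu$ be a finitely supported signed measure with $h_\nu\ge0$.
\begin{itemize}
\item[(a)] For $i<j$, $\int\ell_i\one\{\ell_j>0\}\,d\nu\ge0$. If equality holds, $\nu_{\{i,j\}}$ is trivial.
\item[(b)] If $\int\ell_k\one\{\ell_j>0\}\,d\nu=0$ for all $k>j$, then the restriction $\nu^0$ of $\nu$ to $\{\ell_j=0\}$ satisfies $h_{\nu^0}\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For almost every $t$, $h(\ell_ie_i+t\ell_je_j)=c_{ij}t\ell_j\one\{t\ell_j<\rho_{ij}\ell_i\}$. Hence
\begin{equation}\label{eq:pair}
\int_0^\infty h_\nu(e_i+te_j)\,\frac{dt}t=c_{ij}\rho_{ij}\int\ell_i\one\{\ell_j>0\}\,d\nu .
\end{equation}
This is nonnegative. If it is zero, $h_\nu$ vanishes almost everywhere on $X_{\{i,j\}}$, and Lemma~\ref{lem:ident} applies.

(b) Let $x$ be tie-free with $x_j=0$. For large $t$, the population $x+te_j$ is tie-free and every signal with $\ell_j>0$ is priced at $v_j$. By \eqref{eq:tri},
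\[
0\le h_\nu(x+te_j)=h_{\nu^0}(x)+\sum_{k>j}c_{jk}x_k\int\ell_k\one\{\ell_j>0\}\,d\nu=h_{\nu^0}(x).
\]
This suffices because $h_{\nu^0}$ does not depend on $x_j$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Take any set $T$ of values, numbered $1,\dots,n$ in the order above. Let $\nu$ be a finitely supported signed measure on the markets supported in $T$. If $h_\nu\ge0$, $\nu$ is concentrated on $\{\ell_n>0\}$, and $\int\ell_i\,d\nu=0$ for all $i<n$, then $\nu$ is concentrated at $e_n$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate, and $n=2$ is Lemma~\ref{lem:tools}(a). Let $n\ge3$ and argue by induction. Removing the atom at $e_n$ preserves the hypotheses, so assume that there is none.

\emph{Step 1: $\nu$ is concentrated on $X_T$.} Take $j=n-1,\dots,1$ in turn, and suppose that $\nu$ is concentrated on $\{\ell_k>0\}$ for every $k>j$. For such $k$ we have $\int\ell_j\one\{\ell_k>0\}\,d\nu=\int\ell_j\,d\nu=0$. So $\nu_{\{j,k\}}$ is trivial, and $\int\ell_k\one\{\ell_j>0\}\,d\nu=0$. By Lemma~\ref{lem:tools}(b), the restriction $\nu^0$ to $\{\ell_j=0\}$ has $h_{\nu^0}\ge0$. The same equalities give $\int\ell_k\,d\nu^0=0$ for $j<k<n$. For $i<j$,
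\begin{equation}\label{eq:split}
0=\int\ell_i\,d\nu=\int\ell_i\one\{\ell_n>0\}\,d\nu^0+\int\ell_i\one\{\ell_j>0\}\,d\nu .
\end{equation}
Both terms are nonnegative by Lemma~\ref{lem:tools}(a), so $\int\ell_i\,d\nu^0=0$. The induction hypothesis for $T\setminus j$ gives $\nu^0=0$.

\emph{Step 2: $H_\nu$ is small near $e_1$.} If $2\le|A|<n$, the projection $\nu_A$ satisfies the hypotheses of the lemma and is concentrated on $X_A$. By induction it is zero. The projections on single values are then zero too. Put $\alpha^\eps=(1-(n-1)\eps,\eps,\dots,\eps)$ for small $\eps>0$. Then
\[
H_\nu(\alpha^\eps)=\int\ell_1\prod_{j>1}\Big(\frac{\ell_j}{\ell_1}\Big)^{\eps}d\nu=\int\ell_1\prod_{j>1}\Big[\Big(\frac{\ell_j}{\ell_1}\Big)^{\eps}-1\Big]d\nu=O(\eps^{n-1}).
\]
The second equality holds because every other term in the expanded product is a homogeneous function of fewer than $n$ coordinates. The last uses finite support.

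\emph{Step 3: $M^h_T$ grows more slowly.} Suppose that $x_1$ is the smallest coordinate of $x$ and all gaps exceed $\ln L$. For nonempty $A\subseteq T\setminus1$, the populations $x_A$ and $x_{A\cup1}$ have the same price $v_i$ with $i>1$, so $h(x_A)=h(x_{A\cup1})$ by \eqref{eq:tri}. For empty $A$ both sides are zero. Hence $\Delta_Th(x)=0$.

Lemma~\ref{lem:bound} therefore bounds $|M^h_T(\alpha^\eps)|$, with $E^+$ the cone on which $x_1$ is not the smallest coordinate or some gap is at most $\ln2L$. In \eqref{eq:chamber} every $\lambda_k$ is at least $\eps$, and $\lambda_{n-1}\ge\frac12$ if $x_1$ is not the smallest coordinate. So $E^+$ is covered by finitely many pieces, on each of which one of the $n-1$ integrals is bounded and the others are at most $1/\eps$. Thus $M^h_T(\alpha^\eps)=O(\eps^{-(n-2)})$.

\emph{Step 4: conclusion.} By Lemmas~\ref{lem:ident} and~\ref{lem:law},
\[
0\le\int_{X_T}h_\nu\,dx\le I_{\alpha^\eps}(h_\nu)=H_\nu(\alpha^\eps)M^h_T(\alpha^\eps)=O(\eps).
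\]
So $h_\nu=0$ almost everywhere on $X_T$. By Lemma~\ref{lem:ident} $\nu$ is trivial, and by Step 1 it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
\emph{Step 1: the condition in (a) is sufficient.} Merge the signals $e_s$ and $\ell$. The segment of $\ell$ contains no value below $v_s$. Adding consumers with value $v_s$ raises the revenue from the price $v_s$ and leaves the revenue from higher prices unchanged, so the price does not rise. The added consumers had no surplus before. The new rule is thus at least as good in every market. It is strictly better in some, by \eqref{eq:pair} for a pair $s<j$ with $\ell_j>0$.

\emph{Step 2: reduction.} Let $\mu$ be a finite rule such that $\nu=\mu-\mu'$ has $h_\nu\ge0$. For $h=u$ this says that $\mu$ gives at least as much consumer surplus as $\mu'$. For $h=d$ it says that $\mu'$ gives at least as much total surplus as $\mu$. It remains to show that $\nu$ is trivial if $\mu'$ reveals no value, or if $h=u$ and $\mu'$ fails the condition in (a).

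Let $\nu^k$ be the restriction of $\nu$ to the signals whose last positive coordinate is $k$, and let $m_{ik}=\int\ell_i\,d\nu^k$. Applying Lemma~\ref{lem:tools}(b) for $j=K,\dots,k+1$ gives $h_{\nu^1+\dots+\nu^k}\ge0$. Lemma~\ref{lem:tools}(a) and $\int\ell_i\,d\nu=0$ then give
\begin{equation}\label{eq:m}
m_{ik}\ge0\ \text{ for }i<k,\qquad m_{ii}=-\sum_{k>i}m_{ik}\le0 .
\end{equation}
The measure $\nu^1$ is trivial. Suppose that $\nu^1,\dots,\nu^{k-1}$ are trivial, so that $h_{\nu^k}\ge0$. By Lemma~\ref{lem:rigid}, $\nu^k$ is trivial provided that $m_{ik}=0$ for all $i<k$. If $\mu'$ does not reveal $v_i$, then $m_{ii}=\nu(\{e_i\})\ge0$, and $m_{ik}=0$ by \eqref{eq:m}. This completes the induction when $\mu'$ reveals no value, and proves (b).

\emph{Step 3: a revealed value.} Now let $h=u$, let $\mu'$ fail the condition in (a), and suppose that it reveals $v_s$ with $s<k$. It reveals no other value, since the lower of two revealed values would satisfy the condition. So $m_{ik}=0$ for all $i<k$ other than $s$, and I must show that $m_{sk}=0$.

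Call a signal \emph{low} if $\ell_i>0$ for some $i<s$, and let $b(\ell)$ be the largest such $i$. All signals of $\mu'$ except $e_s$ are low; in particular $s\ge2$. By Lemma~\ref{lem:rigid}, the projection of $\nu^k$ on $\{1,\dots,s-1,k\}$ is concentrated at $e_k$. Hence
\begin{equation}\label{eq:low}
\int\ell_k\one\{\ell\text{ is low},\ b(\ell)=i\}\,d\nu^k=0\qquad\text{for every }i<s .
\end{equation}
Only signals that are not low therefore contribute to $m_{kk}$. On these signals $\nu^k$ is nonnegative, while $m_{kk}\le0$. So $\nu^k$ is concentrated on low signals.

Let $\kappa$ be the projection of $\nu^k$ on $\{1,\dots,s,k\}$, and put
\[
\omega_i=\int\ell_k\one\{\ell_s>0,\ b(\ell)=i\}\,d\kappa,\qquad\omega=\sum_{i<s}\omega_i,\qquad P_t=\sum_{i=t}^{s-1}(v_k-v_i)\,\omega_i .
\]
By \eqref{eq:low}, replacing $\ell_s>0$ by $\ell_s=0$ in the first integral gives $-\omega_i$. For $1\le t\le s$ and large $N$, the population $e_k+\sum_{i=t}^sN^ie_i$ is tie-free. A signal is priced at $v_s$ if $\ell_s>0$, at $v_{b(\ell)}$ if $\ell_s=0$ and $b(\ell)\ge t$, and at $v_k$ otherwise. Only consumers with value $v_k$ obtain surplus, so $u_\kappa\ge0$ gives
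\[
P_t\le(v_k-v_s)\,\omega .
\]
The case $t=s$ says that $\omega\ge0$. Let $\theta_0=0$ and $\theta_t=1/(v_k-v_t)$, an increasing sequence. Summing by parts,
\[
\omega=\sum_{t=1}^{s-1}(\theta_t-\theta_{t-1})P_t\le\frac{v_k-v_s}{v_k-v_{s-1}}\,\omega .
\]
The fraction is less than one, so $\omega=0$.

By Lemma~\ref{lem:tools}(b), the restriction $\kappa^0$ of $\kappa$ to $\{\ell_s=0\}$ now has $u_{\kappa^0}\ge0$. As in \eqref{eq:split}, $\int\ell_i\,d\kappa^0=0$ for $i<s$. By Lemma~\ref{lem:rigid}, $\kappa^0$ is concentrated at $e_k$, which is not low, so $\kappa^0=0$. The projection of $\kappa$ on $\{1,\dots,s\}$ then satisfies the hypotheses of Lemma~\ref{lem:rigid}. It is concentrated at $e_s$, which is not low either, so it is zero. In particular $m_{sk}=0$.
\end{proof}

\begin{example}
With values $1,2,3$, consider the three rules that tell the seller whether the value equals a given number. Identifying the consumers with value $1$ is dominated, for consumer surplus, by saying nothing. Identifying those with value $2$, or those with value $3$, is dominated by no finite rule.
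\end{example}

\section{A Continuum of Values}

Let values now range over an interval $(\underline v,\bar v)$ with $0\le\underline v<\bar v<\infty$. A \emph{finite rule} is a finite list of right-continuous functions $\tau_m\ge0$ that sum to one, where $\tau_m(v)$ is the probability of signal $m$ at value $v$. Partitions into finitely many intervals are examples, and so are their noisy versions. Discard signals that are never sent and merge signals whose functions are proportional. Two rules are \emph{equivalent} if the resulting lists agree up to order.

No such signal identifies a value, so the exceptions in Theorem~\ref{thm:end} disappear. Nor does the conclusion depend on markets with atoms.

\begin{proposition}\label{prop:continuum}
Let $0\le\beta\le1$. Of any two inequivalent finite rules on $(\underline v,\bar v)$, each gives strictly higher welfare than the other in some market with a smooth positive density, however the seller breaks ties.
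\end{proposition}

\begin{proof}
\emph{Step 1: a market with finite support.} The functions in the two lists span a finite-dimensional space. Choose a finite set $T$ of values on which no nonzero member of this space vanishes identically. By right-continuity each $\tau_m$ is positive on an interval, so we can enlarge $T$ until each is positive at two of its points. Equality or proportionality of two of the functions on $T$ implies the same on $(\underline v,\bar v)$. The two rules therefore restrict to different finite rules on $T$, and neither reveals a value. By Theorems~\ref{thm:main} and~\ref{thm:end}, neither dominates the other. So for either rule there is a market $x\in X_T$, tie-free for both, in which it is strictly better.

\emph{Step 2: smoothing.} Spread the atom of $x$ at each $v\in T$ smoothly over $(v,v+\delta)$, and mix in the uniform distribution with weight $\delta$. Fix a signal. As $\delta\downarrow0$, its segment converges weakly to the corresponding segment of $x$, by right-continuity. Let $S_\delta$ and $S$ be the demand curves of these segments. Let $p^*$ be the unique optimal price for $S$, and $p_\delta$ any optimal price for $S_\delta$. Then
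\[
p_\delta S_\delta(p_\delta)\ge p^*S_\delta(p^*)\to p^*S(p^*).
\]
Along any sequence with $p_\delta\to p$, weak convergence gives $\limsup p_\delta S_\delta(p_\delta)\le pS(p)$. Hence $p_\delta\to p^*$ and profit converges. Consumer surplus, the integral of $\max(v-p_\delta,0)$ over the segment, converges as well. There are finitely many signals, so the strict inequality of Step 1 survives for small $\delta$.
\end{proof}

\section{Several Products}

Suppose that there are $K$ consumer types and finitely many products $b$, which may be qualities or bundles. A consumer buys at most one. Let $s_j(b)$ be type $j$'s value for $b$ net of its unit cost, and assume that $s_j^*=\max_bs_j(b)>0$, so that $w^*(x)=\sum_js_j^*x_j$. After each signal the seller posts an optimal list of prices, without lotteries, and indifferent consumers choose as the seller wishes. Rules and welfare are defined as in Section~\ref{sec:model}.

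Types are \emph{ranked} if $s_1(b)<\dots<s_K(b)$ for every $b$. No single-crossing condition is imposed. Values are \emph{generic} if the numbers $s_j(b)$ are linearly independent over the rationals, which excludes a set of Lebesgue measure zero.

\begin{proposition}\label{prop:multi}
With ranked types, generic values and $0<\beta<1$, the conclusions of Theorem~\ref{thm:main} and Proposition~\ref{prop:stable} hold for the multiproduct seller.
\end{proposition}

\begin{proof}
Those proofs use only (P1), (P2), the facts about tie-free markets, $f(e_j)=0$, and the sign change of $M^f_T$ when $|T|=2$. I verify these.

\emph{Step 1: offers.} Write $b=0$ for no purchase, with $s_j(0)=0$. A price list gives each type a choice $b_j$ and a rent $U_j$. The outcomes that can arise are those with
\[
U_j\ge0,\qquad U_j\ge U_i+s_j(b_i)-s_i(b_i)\ \text{ for all }i,j,\qquad U_j=0\ \text{ if }b_j=0 .
\]
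For each feasible assignment $(b_j)$ there is a smallest rent vector. Its entry $U_j$ is the largest sum of terms $s_{i_{q+1}}(b_{i_q})-s_{i_q}(b_{i_q})$ along a chain of distinct types $i_0,i_1,\dots$ that ends at $j$, the empty sum being zero. An offer is a feasible assignment with these rents. There are finitely many offers, and every optimal price list agrees with one of them on the types that are present. Here $r_j=s_j(b_j)-U_j$ and $\phi_j=U_j+\beta r_j-\beta s_j^*$.

The profit $r_j$ is an integer combination of the numbers $s_i(b)$. For each product $b$, the coefficients of $s_1(b),\dots,s_K(b)$ add up to one if $b=b_j$ and to zero otherwise. By genericity $r_j$ determines $b_j$, and hence $U_j$ and $\phi_j$. This is (P1).

In the definition of a tie-free market, replace the unique optimal price by the requirement that all optimal offers earn the same from each type present. Ties again lie on finitely many hyperplanes. Offers that are optimal near a population are optimal at it, so (P1) gives continuity at tie-free markets.

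\emph{Step 2: a predominant type.} If $x_j$ is large enough relative to all other coordinates, an optimal offer maximizes $r_j$. Then $r_j=s^*_j$ and $U_j=0$, so $\phi_j=0$ and $f(e_j)=0$. Since types are ranked, $U_j=0$ forces $b_i=0$ for all $i<j$. If no higher type is present, $f(x)=-\beta\sum_{i<j}s_i^*x_i$. This is (P2).

\emph{Step 3: two types.} Let $i<j$. By Step 2, $f(e_i+te_j)=-\beta s^*_i$ for large $t$. For small $t>0$, an optimal offer maximizes $r_i$ first and $r_j$ second. So type $i$ buys its efficient product $b$ and has no rent, and $U_j\ge R=s_j(b)-s_i^*>0$. The seller can sell $j$ its efficient product with rent exactly $R$: the margin on it is $s_j^*-R\ge s^*_i$, so type $i$ does not gain by switching. Hence $f(e_i+te_j)=(1-\beta)Rt$ for small $t$. It follows that
\[
M^f_{\{i,j\}}=\int_0^\infty f(e_i+te_j)\,t^{-1-a}\,dt
\]
tends to $-\infty$ as $a\downarrow0$ and to $+\infty$ as $a\uparrow1$.
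\end{proof}

\section{Concluding Remarks}

Knowing the set of values is enough to bound what price discrimination can do. It is not enough to eliminate a single disclosure rule, when values are finitely many and profit has a weight strictly between zero and that of consumer surplus. Every reform then has markets in which it gains and markets in which it loses.

The case for a data policy must therefore rest on something more, such as a criterion that trades off markets or some knowledge of demand. A little knowledge can already restore dominance. Suppose that every value is known to have a share of at least $\eta>0$. Consider the rule that sends a common signal with probability $\theta^j$ at value $v_j$ and otherwise reveals the value. For small $\theta$ the common signal is priced at $v_1$, so everyone buys and consumers keep some surplus. For any $\beta<1$ this rule beats full disclosure in all the markets considered possible. Which other restrictions on demand, such as concave revenue, allow rules to be ranked is left open here, as is whether Theorem~\ref{thm:end} extends to infinitely many signals.

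\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2025)]{ABMT2025}
Arieli, I., Y. Babichenko, O. Madmon and M. Tennenholtz (2025). Robust price discrimination. arXiv:2401.16942.

\bibitem[Baron and Myerson(1982)]{BM1982}
Baron, D.~P. and R.~B. Myerson (1982). Regulating a monopolist with unknown costs. \emph{Econometrica} 50, 911--930.

\bibitem[Bergemann et~al.(2015)]{BBM2015}
Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105, 921--957.

\bibitem[Blackwell(1951)]{Blackwell1951}
Blackwell, D. (1951). Comparison of experiments. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 93--102.

\bibitem[Cummings et~al.(2020)]{CDHW2020}
Cummings, R., N.~R. Devanur, Z. Huang and X. Wang (2020). Algorithmic price discrimination. In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2432--2451.

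\bibitem[Farboodi et~al.(2025)]{FHS2025}
Farboodi, M., N. Haghpanah and A. Shourideh (2025). Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641.

\bibitem[Haghpanah and Siegel(2023)]{HS2023}
Haghpanah, N. and R. Siegel (2023). Pareto-improving segmentation of multiproduct markets. \emph{Journal of Political Economy} 131, 1546--1575.

\bibitem[Kuwahara(2026)]{Kuwahara2026}
Kuwahara, K. (2026). When public information helps consumers. arXiv:2601.04942.

\bibitem[Mu et~al.(2021)]{MPST2021}
Mu, X., L. Pomatto, P. Strack and O. Tamuz (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 475--506.

\bibitem[Tekdir(2026)]{Tekdir2026}
Tekdir, I. (2026). The limits of price discrimination when the market is unknown. arXiv:2610.30408.

\bibitem[Torgersen(1991)]{Torgersen1991}
Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.

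\bibitem[Wald(1950)]{Wald1950}
Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.

\end{thebibliography}

\end{document}
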